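\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\de}{\mathrm{d}}

\title{\LARGE\bf Behavioral-feedback SIR epidemic model:\\ a short derivation of the infection peak and the control cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the SIR model with infection rate $b(x)/(1+ay)$, where $x$ and $y$ are the susceptible and infected fractions, $a\ge0$, and $b$ is positive, continuous and non-decreasing. For differentiable $b$, Alutto, Cianfanelli, Como, Fagnani and Parise found an invariant of motion. They used it to compute the peak of infection and the cost of the filling-the-box strategy, together with the sensitivity of that cost. We give a shorter, self-contained proof of these results. The peak formula follows from one inequality for the invariant, without any unimodality theorem. The sensitivity follows from writing the cost as a function of the invariant alone. The same representation gives a brief proof that the strategy is optimal for this model, a fact already known for smooth rates.
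\end{abstract}

\begin{keywords}
Epidemic models, invariant of motion, infection peak, optimal control.
\end{keywords}

\section{Introduction}\label{sec:intro}
Whether hospitals can cope with an outbreak depends on the largest fraction of the population that is infected at one time. In the SIR model of Kermack and McKendrick \cite{KM}, this fraction can be read off a conserved quantity. The computation is less immediate when people adjust their contacts to the state of the epidemic.

Infection rates that decrease with prevalence go back to Capasso and Serio \cite{CS}. For the rate $b/(1+ay)$ with constant $b$, Baker \cite{Baker} and Franco \cite{Franco} obtained the orbits by solving a linear differential equation. The work in \cite{ACF} proves unimodality of the infection curve for rates that also depend on the susceptible fraction $x$. Our starting point is the paper of Alutto, Cianfanelli, Como, Fagnani and Parise \cite{source} on the rate $b(x)/(1+ay)$, with $a\ge0$ and $b$ positive, differentiable and non-decreasing. Its central result is an explicit invariant of motion and the resulting formula for the peak \cite[Props.~2 and~3]{source}. The proof imports unimodality from \cite{ACF} and then differentiates the invariant along the curve on which the reproduction number is one.

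On the control side, Miclo, Spiro and Weibull \cite{MSW} showed for the classical model that the cheapest way to respect a cap on infections is to intervene only at the cap. This is the \emph{filling-the-box strategy}. Molina and Rapaport \cite{MR} expressed its cost as an integral for a class of planar systems. For the rate above, the cost and its gradient are computed in \cite[Props.~4 and~5]{source}, the latter by differentiating the point at which an orbit meets the cap. Optimality was left open there. It was later proved, with uniqueness, for a wider class of $\mc C^2$ rates satisfying monotonicity conditions \cite{sequel}. That proof also relies on unimodality and on the regularity of the meeting point.

We reprove Propositions 2--5 of \cite{source} in full, assuming only continuity of $b$ in place of differentiability. The invariant is the one found in \cite{source}, and the integral for the cost is evaluated as it is there. The simplification comes from two observations. First, on a horizontal line, the invariant is smallest where the reproduction number is one. This single fact shows both that the peak equation has only one solution and that this solution bounds the whole infection curve. We thus need neither unimodality, nor the long-time behavior of solutions, nor a derivative along the critical curve. Second, a change of variable turns the cost, where it is positive, into a function of the invariant. Its gradient then follows without differentiating the meeting point. Apart from calculus, the only outside tool is Peano's existence theorem with the usual continuation of solutions.

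Section~\ref{sec:model} derives the invariant and the peak. Section~\ref{sec:geometry} describes which orbits cross the cap, and Section~\ref{sec:control} treats the control problem. Section~\ref{sec:conclusion} comments on the scope of the argument.

\section{Behavioral-feedback SIR epidemic model}\label{sec:model}
\subsection{Model definition}
Throughout, $\gamma>0$, $a\ge0$, and $b:[0,1]\to(0,\infty)$ is continuous and non-decreasing. The susceptible and infected fractions obey
\begin{equation}\label{eq:model}
\dot x=-\frac{b(x)}{1+ay}\,xy,\qquad
\dot y=\frac{b(x)}{1+ay}\,xy-\gamma y
\end{equation}
on $\mc S=\{(x,y):x,y\ge0,\ x+y\le1\}$. The recovered fraction is $1-x-y$.

From every $(x_0,y_0)\in\mc S$ there is a unique solution in $\mc S$, defined for all $t\ge0$. Along it, $x$ is non-increasing, and each of $x$ and $y$ is either always positive or identically zero. These routine facts are checked in the Appendix.

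\subsection{Reproduction number}
The function $f(x)=xb(x)$ is continuous and strictly increasing, with $f(0)=0$. Set
\[
R(x,y)=\frac{f(x)}{\gamma(1+ay)},\qquad
\rho(x,y)=1-\frac{\gamma(1+ay)}{f(x)},
\]
where $\rho=1-1/R$ is defined on $\mc Q=(0,1]\times[0,\infty)$. Both functions are strictly increasing in $x$ and non-increasing in $y$, and $\rho$ has the sign of $R-1$. System \eqref{eq:model} reads
\begin{equation}\label{eq:modelR}
\dot x=-\gamma Ry,\qquad \dot y=\gamma(R-1)y .
\end{equation}

\subsection{Invariant of motion}
For $(x,y)\in\mc Q$, let
\begin{align*}
E(x)&=\exp\int_x^1\frac{\gamma a}{f(s)}\,\de s,\\
\psi(x,y)&=yE(x)+\int_1^xE(s)\rho(s,0)\,\de s .
\end{align*}
The function $E$ is positive and non-increasing. It is denoted by $e^{-g}$ in \cite{source}, and $\psi$ is the function introduced there.

\begin{proposition}\label{prop:invariant}
The function $\psi$ is $\mc C^1$ on $\mc Q$, with
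\begin{equation}\label{eq:grad}
\psi_x(x,y)=E(x)\rho(x,y),\qquad \psi_y(x,y)=E(x).
\end{equation}
It is constant along every solution of \eqref{eq:model} with $x_0>0$.
\end{proposition}
\begin{proof}
Since $E'=-\gamma aE/f$ and $\rho(x,y)=\rho(x,0)-\gamma ay/f(x)$, differentiation gives \eqref{eq:grad}. By \eqref{eq:modelR}, $\rho\dot x=-\dot y$, so $\dot\psi=E\,(\rho\dot x+\dot y)=0$.
\end{proof}

The whole analysis of the peak rests on the following inequality.

\begin{lemma}\label{lem:key}
If $(x,y),(\xi,\eta)\in\mc Q$ and $(x-\xi)\rho(\xi,\eta)\ge0$, then
\[
\psi(x,y)-\psi(\xi,\eta)\ge E(x)(y-\eta).
\]
\end{lemma}
\begin{proof}
Integrating \eqref{eq:grad} first horizontally and then vertically gives
\[
\psi(x,y)-\psi(\xi,\eta)=\int_\xi^xE(s)\rho(s,\eta)\,\de s+E(x)(y-\eta).
\]
As $\rho(\cdot,\eta)$ is increasing, the integrand is non-negative when $x>\xi$ and non-positive when $x<\xi$. Either way the integral is non-negative.
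\end{proof}

\subsection{Peak of infection}
Let $I=\{\eta\in(0,1]:\gamma(1+a\eta)\le f(1)\}$. For $\eta\in I$, define
\[
\tilde x(\eta)=f^{-1}\big(\gamma(1+a\eta)\big),\qquad
\phi(\eta)=\psi(\tilde x(\eta),\eta).
\]
Thus $\tilde x(\eta)$ is the only solution of $R(x,\eta)=1$. If $R>1$ somewhere in $\mc S$, then $f(1)>\gamma$ and $I$ is the interval $(0,y_a]$ of \cite{source}, where $y_a=1$ for $a=0$ and $y_a=\min\{1,(f(1)-\gamma)/(a\gamma)\}$ for $a>0$.

\begin{proposition}\label{prop:peak}
Let $(x(t),y(t))$ solve \eqref{eq:model} from $(x_0,y_0)\in\mc S$, with $y_0>0$.
\begin{enumerate}
\item[(i)] If $R(x_0,y_0)\le1$, then $y(t)\le y_0$ for all $t\ge0$.
\item[(ii)] If $R(x_0,y_0)>1$, then $\phi$ is strictly increasing on $I$, there is a finite first time $\hat t$ at which $R=1$, and
\[
\max_{t\ge0}y(t)=y(\hat t)=\phi^{-1}\big(\psi(x_0,y_0)\big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
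(i) If $x_0=0$, then $\dot y=-\gamma y$. Otherwise $x(t)\le x_0$ and $\rho(x_0,y_0)\le0$, so Lemma~\ref{lem:key} and the invariance of $\psi$ give $0\ge E(x(t))(y(t)-y_0)$.

(ii) Since $\rho(\tilde x(\eta),\eta)=0$, Lemma~\ref{lem:key} shows that, for all $\eta\in I$ and $(x,y)\in\mc Q$,
\begin{equation}\label{eq:above}
y>\eta\quad\Longrightarrow\quad\psi(x,y)>\phi(\eta).
\end{equation}
Taking $y\in I$ and $x=\tilde x(y)$ proves that $\phi$ is strictly increasing.

As long as $R>1$, the fraction $y$ grows and $\dot x\le-\gamma y_0$. This cannot last forever, so $\hat t$ is finite. The state at time $\hat t$ is $(\tilde x(\hat y),\hat y)$ with $\hat y=y(\hat t)\in I$. Hence
\[
\psi(x(t),y(t))=\psi(x_0,y_0)=\phi(\hat y),\qquad t\ge0 .
\]
This identifies $\hat y$, and \eqref{eq:above} with $\eta=\hat y$ excludes $y(t)>\hat y$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:key} implies that $\phi(\eta)=\min_{0<x\le1}\psi(x,\eta)$. For the classical model, $\psi=x+y-1-(\gamma/b)\ln x$, and this is the familiar fact that $x-(\gamma/b)\ln x$ is smallest at the herd immunity level. Optimizing a conserved quantity over the susceptible fraction is also used in \cite{GK} to bound the peak in a model with asymptomatic cases.
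\end{remark}

\section{Geometry of the threshold constraint}\label{sec:geometry}
Fix a cap $\bar y\in(0,1)$ and let $\mc D=\{(x,y)\in\mc S:y\le\bar y\}$. Following \cite{source}, put
\[
\mc D^+=\{(x,y)\in\mc D:\ y>0,\ R>1,\ \phi^{-1}(\psi)>\bar y\}
\]
and $\mc D^-=\mc D\setminus\mc D^+$. By Proposition~\ref{prop:peak}, a solution starting in $\mc D$ exceeds the cap if and only if it starts in $\mc D^+$. In particular, $\mc D^-$ is positively invariant.

A solution that exceeds the cap peaks at a state with $R=1$, $y>\bar y$ and $x<1-\bar y$, which forces $R(1-\bar y,\bar y)>1$. If this inequality fails, then $\mc D=\mc D^-$ and no intervention is needed. As in \cite{source}, we assume from now on that it holds, and we set $\bar x=\tilde x(\bar y)\in(0,1-\bar y)$.

Restrict the invariant to the cap by defining
\[
\theta(s)=\psi(s,\bar y),\qquad s\in[\bar x,1].
\]
Since $\theta'(s)=E(s)\rho(s,\bar y)>0$ for $s>\bar x$, the function $\theta$ has a continuous increasing inverse.

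For $(x_0,y_0)\in\mc D^+$, let $h=h(x_0,y_0)$ be the value of $x$ when $y$ first equals $\bar y$. This happens before $\hat t$, so $R(h,\bar y)>1$. Therefore
\begin{equation}\label{eq:h}
\bar x<h\le x_0<1,\qquad \theta(h)=\psi(x_0,y_0).
\end{equation}

\section{Optimal control problem}\label{sec:control}
A piecewise continuous signal $u:[0,\infty)\to[0,1]$ reduces transmission according to
\begin{equation}\label{eq:controlled}
\dot x=-(1-u)\gamma Ry,\qquad \dot y=\gamma\big((1-u)R-1\big)y .
\end{equation}
Solutions are continuous and piecewise $\mc C^1$, and they satisfy $\dot x+\dot y=-\gamma y$. The aim is to keep the state in $\mc D$ at the least cost $J(u)=\int_0^\infty u\,\de t$. The filling-the-box strategy is the feedback $u^*=\mu(x,y)$, where
\[
\mu(x,y)=\begin{cases}\rho(x,\bar y)&\text{if }y=\bar y\text{ and }x>\bar x,\\ 0&\text{elsewhere in }\mc D.\end{cases}
\]
We write $V(x_0,y_0)$ for its cost from the initial state $(x_0,y_0)$.

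\begin{proposition}\label{prop:cost}
From every state in $\mc D$, the feedback $\mu$ generates a unique trajectory in $\mc D$. Its cost is $V=0$ on $\mc D^-$, and
\begin{equation}\label{eq:cost}
V(x_0,y_0)=\frac1{\gamma\bar y}\int_{\bar x}^{h(x_0,y_0)}\rho(s,\bar y)\,\de s
\quad\text{on }\mc D^+ .
\end{equation}
\end{proposition}
\begin{proof}
The trajectory is uncontrolled until it first meets the cap. It is also uncontrolled from the moment $x\le\bar x$, because $x$ never increases.

An uncontrolled solution from $\mc D^-$ does not cross the cap, so it can meet the cap only where $R\le1$, that is, where $x\le\bar x$. Hence $u^*\equiv0$ on $\mc D^-$.

From $\mc D^+$, the cap is met at $x=h>\bar x$. While $x>\bar x$, the feedback gives $\dot y>0$ below the cap and $\dot y=0$ on it. So $y$ stays at $\bar y$, with $\dot x=-\gamma\bar y$ and $u^*=\rho(x,\bar y)$, until $x=\bar x$. Afterwards the trajectory remains in $\mc D$ by Proposition~\ref{prop:peak}(i). Substituting $\de t=-\de x/(\gamma\bar y)$ on the middle arc gives \eqref{eq:cost}.
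\end{proof}

To differentiate the cost, we use the value of the invariant as the variable of integration. Define
\[
F(p)=\frac1{\gamma\bar y}\int_{\theta(\bar x)}^{p}\frac{\de q}{E(\theta^{-1}(q))},
\qquad p\in[\theta(\bar x),\theta(1)].
\]
The integrand is continuous, so $F$ is $\mc C^1$ on this closed interval.

\begin{proposition}\label{prop:sens}
On $\mc D^+$ we have $V=F\circ\psi$. Hence $V$ is $\mc C^1$ there, and
\begin{align*}
V_y(x,y)&=\frac1{\gamma\bar y}\exp\int_x^{h(x,y)}\frac{\gamma a}{s\,b(s)}\,\de s,\\
V_x(x,y)&=\rho(x,y)\,V_y(x,y).
\end{align*}
At boundary points of $\mc D$, derivatives are taken within $\mc D$.
\end{proposition}
\begin{proof}
The substitution $q=\theta(s)$, $\de q=E(s)\rho(s,\bar y)\,\de s$, shows that \eqref{eq:cost} equals $F(\theta(h))$. By \eqref{eq:h}, this is $F(\psi)$. Then \eqref{eq:grad} gives
\[
\nabla V=F'(\psi)\,\nabla\psi=\frac{E(x)}{\gamma\bar y\,E(h)}\,(\rho,1),
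\]
which is the claim, by the definition of $E$.
\end{proof}

This completes the proof of Propositions 2--5 of \cite{source}.

We close with a by-product that is not used above. For $\mc C^2$ rates it is contained in \cite[Thm.~2.3]{sequel}. The differential inequality in its proof is the Hamilton--Jacobi--Bellman inequality noted in \cite{source}, where the obstacle to concluding was that $V$ is not differentiable on the curve separating $\mc D^+$ from $\mc D^-$. Stopping when the invariant reaches $\theta(\bar x)$ avoids this obstacle.

\begin{proposition}\label{prop:opt}
If a solution of \eqref{eq:controlled} starts at $(x_0,y_0)$ and stays in $\mc D$, then its control satisfies $J(u)\ge V(x_0,y_0)$.
\end{proposition}
\begin{proof}
We may assume $(x_0,y_0)\in\mc D^+$ and $J(u)<\infty$. While $x\ge\bar x$ we have $R\ge1$, so $\dot y\ge-\gamma uy$ and $y\ge y_0e^{-\gamma J(u)}$. Since $\dot x+\dot y=-\gamma y$, it follows that $x$ reaches $\bar x$ at a finite time $T$.

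Let $p(t)=\psi(x(t),y(t))$. By \eqref{eq:grad} and \eqref{eq:controlled}, $\dot p=-\gamma yE(x)u$. On $[0,T]$ we have $p\le\theta(x)$, because $y\le\bar y$. As $p(0)>\theta(\bar x)$ by \eqref{eq:h}, there is a first time $\tau\le T$ at which $p=\theta(\bar x)$. On $[0,\tau]$ we have $\theta^{-1}(p)\le x$, and $E$ is non-increasing, so
\[
-\frac{\de}{\de t}F(p)=u\,\frac{y}{\bar y}\,\frac{E(x)}{E(\theta^{-1}(p))}\le u .
\]
Integrating over $[0,\tau]$ gives $V(x_0,y_0)=F(p(0))\le J(u)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For the rate $b(x)/(1+ay)$, with $a\ge0$ and $b$ positive, continuous and non-decreasing, the results of \cite{source} on the peak and on the cost follow from the gradient identity \eqref{eq:grad}. Integrating it along two segments yields the peak, and using it as a change of variable yields the sensitivity of the cost.

The explicit form of $\psi$ depends on $1/R$ being affine in $y$. Our argument therefore does not replace \cite{sequel} for the more general rates treated there. It would be interesting to know whether an inequality like Lemma~\ref{lem:key} can serve the same purpose in network models.

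\appendix
\section{Well-posedness}
We treat \eqref{eq:controlled}, which reduces to \eqref{eq:model} for $u\equiv0$. Extend $b(x)/(1+ay)$ from $\mc S$ to a positive continuous function on the plane. By Peano's theorem, an ordinary differential equation with continuous right-hand side has a local solution from every initial state. We apply it on each interval of continuity of $u$.

Along any solution, $\dot x=\alpha(t)x$ and $\dot y=\beta(t)y$ with locally bounded coefficients. So $x$ and $y$ each keep their initial sign or remain zero. It follows that $\dot x\le0$ and $\dot x+\dot y=-\gamma y\le0$. The solution thus stays in the compact set $\mc S$ and continues to all $t\ge0$.

Uniqueness is needed only for $u\equiv0$, and it is clear when $x_0y_0=0$. Otherwise Proposition~\ref{prop:invariant}, whose proof applies to every solution, gives $y=Y(x)$ for a continuous function $Y$ determined by $(x_0,y_0)$. Separating variables in \eqref{eq:modelR},
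\[
t=\int_{x(t)}^{x_0}\frac{\de s}{\gamma R(s,Y(s))\,Y(s)} .
\]
The integrand is positive, so this relation determines $x(t)$, and hence $y(t)$.

\end{document}
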